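# Proximal Methods for Hölder Cohypomonotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local convergence theorem of Combettes and Pennanen for inexact, relaxed proximal iterations with countably many operators in a Hilbert space is extended to operators that are, near a common zero, maximal for the inequality $\langle x-y,a-b\rangle\ge-\rho\|a-b\|^{1+\alpha}$. Their setting is $\alpha=1$. For fixed $\rho>0$ and $0<\alpha<1$, let each operator be used with bounded gaps and let the relaxations stay in a compact subset of $]0,2[$. Locally selected orbits then converge weakly if the initial distance, the errors, and the sum $\sum_n\gamma_n^{-2\alpha/(1-\alpha)}$ formed with the proximal parameters are small. In infinite dimension, finiteness of this sum is necessary for convergence over the whole class. Viability rests on a Minty-type theorem: the subproblems are solvable exactly in finite dimension and, in general, up to a residual of the optimal order $\gamma_n^{-\alpha/(1-\alpha)}$. As an application, the proximal method of multipliers with growing parameters converges locally for analytic nonlinear programs at strict local solutions that locally minimize the augmented Lagrangians of nearby multipliers. No constraint qualification or second order sufficient condition is needed.

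**Key words.** cohypomonotone operator, common zero problem, Hölder continuity, method of multipliers, Minty's theorem, proximal point method, weak convergence

**AMS subject classifications.** 47H04, 47J25, 65K10, 90C26, 90C30

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space. If $A\colon\mathcal H\rightrightarrows\mathcal H$ is maximal monotone and has a zero, the proximal iterations
$$x_{n+1}=(\mathrm{Id}+\gamma_nA)^{-1}x_n\tag{1.1}$$
converge weakly to a zero of $A$ whenever $\inf_n\gamma_n>0$. Summable errors [22] and relaxations [10] do not affect this conclusion. Pennanen [21] obtained a local version in which monotonicity is replaced by *cohypomonotonicity*, that is, by the inequality
$$\langle x-y,a-b\rangle\ge-\rho\|a-b\|^2\tag{1.2}$$
between points $(x,a)$ and $(y,b)$ of the graph; see also [15]. Combettes and Pennanen [8] treated the common zero problem by means of the following scheme.

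**Algorithm 1.1.** *Let $(A_i)_{i\in I}$ be countably many set-valued operators on $\mathcal H$, let $\mathrm i\colon\mathbb N\to I$, and let $\gamma_n>0$ and $\lambda_n>0$. Starting from $x_0\in\mathcal H$, step $n$ selects $x_{n+\frac12}$ and errors $u_n,v_n\in\mathcal H$ such that*
$$v_n\in x_{n+\frac12}-x_n+\gamma_nA_{\mathrm i(n)}x_{n+\frac12},\tag{1.3}$$
*and sets*
$$x_{n+1}=x_n+\lambda_n(x_{n+\frac12}+u_n-x_n).\tag{1.4}$$

Their main result [8, Theorem 3.1] concerns operators $A_i$ that are maximal for (1.2), with constants $\rho_i$, around intersecting closed pieces of their zero sets. Each index must recur with bounded gaps, and the parameters must satisfy
$$\inf_{n\in\mathbb N}(\gamma_n-\rho_{\mathrm i(n)})>0\quad\text{and}\quad\varepsilon\le\frac{\lambda_n}{1-\rho_{\mathrm i(n)}/\gamma_n}\le2-\varepsilon\tag{1.5}$$
for some $\varepsilon\in\,]0,1[$. The orbit then converges weakly to a common zero if it starts close enough, the errors have a small sum, and $x_{n+\frac12}$ is selected in a suitable ball.

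Later work on (1.2) has produced a resolvent calculus [3], block-iterative methods [7], and residual rates [13]. The assumption itself has been weakened in two ways. One is to impose (1.2) only when $y$ is a solution and $b=0$. This *weak Minty condition* and its preconditioned forms are treated in [11] and, in Hilbert spaces, in [1]; see [6] for star-monotone operators. The other is to rely on metric regularity or subregularity [1, 2, 19]. All these results require either an at most quadratic defect of monotonicity or a linear error bound. Both requirements fail for operators as simple as
$$A(s,h)=\Big(\frac{3h^4}{4(2+s)^4},\,-\frac{h^3}{(2+s)^3}\Big)\quad\text{near the origin of }\mathbb R^2.\tag{1.6}$$

In this paper the exponent $2$ in (1.2) is lowered to an arbitrary exponent $1+\alpha>1$. The method of [8], which rewrites each step as a proximal step for a monotone operator, is then unavailable. Indeed, (1.3) with $v_n=0$ may have several solutions or none, however large $\gamma_n$ is. Section 2 provides a substitute for Minty's theorem. Section 3 contains the main result, which retains (1.5) for the operators with $\alpha=1$ and imposes on the others a summability condition of the type
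$$\sum_{n\in\mathbb N}\gamma_n^{-2\alpha/(1-\alpha)}<+\infty.\tag{1.7}$$
Section 4 shows that neither (1.7) nor the residual in the existence theorem can be improved. Section 5 deals with degenerate nonlinear programs.

We write $B(x;\eta)$ for the closed ball of center $x$ and radius $\eta\in\,]0,+\infty]$, and $\operatorname{gph}A$ for the graph of $A$. The symbols $d_C$, $P_C$, and $N_C$ stand for the distance function, projector, and normal cone of a closed convex set $C$.

## 2. Hölder cohypomonotone operators

**Definition 2.1.** *Let $\rho\ge0$ and $\alpha\in\,]0,1]$. An operator $A\colon\mathcal H\rightrightarrows\mathcal H$ is $(\rho,\alpha)$-cohypomonotone if*
$$\langle x-y,a-b\rangle\ge-\rho\|a-b\|^{1+\alpha}\tag{2.1}$$
*for all $(x,a)$ and $(y,b)$ in $\operatorname{gph}A$. It is maximal $(\rho,\alpha)$-cohypomonotone if, in addition, no proper extension has this property. It is maximal $(\rho,\alpha)$-cohypomonotone on $U\subset\mathcal H^2$ if $U\cap\operatorname{gph}A=U\cap\operatorname{gph}\bar A$ for some maximal $(\rho,\alpha)$-cohypomonotone operator $\bar A$.*

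Maximal extensions exist by Zorn's lemma. For $\alpha=1$, maximality of $\bar A$ means that $\bar A^{-1}+\rho\,\mathrm{Id}$ is maximal monotone. We thus recover [8, Definition 2.2], where the factors of $U$ are written in the opposite order.

As a property of $A^{-1}$, inequality (2.1) is known from the study of subdifferentials of paraconvex and lower-$C^{1,\alpha}$ functions [9, 17]. A version anchored at one solution is used in [27] to bound residuals of higher order extragradient methods for smooth maps.

**Lemma 2.2.** *Let $M$ be maximal monotone and let $H\colon\mathcal H\to\mathcal H$ be $\alpha$-Hölder continuous with constant $\rho$. Then $(M+H)^{-1}$ is maximal $(\rho,\alpha)$-cohypomonotone.*

*Proof.* Inequality (2.1) follows from Cauchy–Schwarz. Suppose that $(x,a)$ satisfies (2.1) with every point of the graph, and put $x'=x-Ha$. Then $\langle x'-m,a-b\rangle\ge-2\rho\|a-b\|^{1+\alpha}$ for all $(b,m)\in\operatorname{gph}M$. Given $\gamma>0$, Minty's theorem provides such a pair with $m+\gamma b=x'+\gamma a$. The number $s=\|x'-m\|=\gamma\|a-b\|$ satisfies $s^2\le2\rho\gamma^{-\alpha}s^{1+\alpha}$, so $s\to0$ as $\gamma\to+\infty$. Since $\operatorname{gph}M$ is closed, $x'\in Ma$. ∎

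In particular, suppose that $A^{-1}$ has a single-valued $\alpha$-Hölder localization at $(0,z)$. Composing it with the projector onto a small ball and taking $M=0$, we see that $A$ is maximal $(\rho,\alpha)$-cohypomonotone near $(z,0)$. The Lipschitz case is [8, Lemma 2.3].

For the rest of this section, $0<\alpha<1$ and $p=1+\alpha$. The defect in (2.1) affects a proximal step with parameter $\gamma$ at the length scale
$$r(\gamma)=(\rho\gamma^{-\alpha})^{1/(1-\alpha)}.\tag{2.2}$$
More precisely, Young's inequality gives, for $s\ge0$,
$$\gamma\rho\,(s/\gamma)^p=r(\gamma)^{1-\alpha}s^{1+\alpha}\le\frac{1-\alpha}2\,r(\gamma)^2+\frac{1+\alpha}2\,s^2.\tag{2.3}$$

We shall use Schoenberg's inequality [25]: for $0<p\le2$, finitely many points $b_j\in\mathcal H$, and real numbers $c_j$ with zero sum,
$$\sum_{j,k}c_jc_k\|b_j-b_k\|^p\le0.\tag{2.4}$$
The finite case of the next lemma follows the pattern of Minty's extension theorems for monotone and Hölder maps [20].

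**Lemma 2.3.** *Let $(x_j,a_j,\eta_j)_{j\in J}$ be a nonempty family in $\mathcal H^2\times[0,+\infty[$ such that*
$$(\forall j,k\in J)\quad\langle x_j-x_k,a_j-a_k\rangle+\rho\|a_j-a_k\|^p+\eta_j+\eta_k\ge0.\tag{2.5}$$
*Let $w\in\mathcal H$ and $\gamma>0$. Then there exists $(x,a)\in\mathcal H^2$ such that $x+\gamma a=w$ and*
$$(\forall j\in J)\quad\langle x-x_j,a-a_j\rangle+\rho\|a-a_j\|^p+\eta_j\ge-\frac{(1-\alpha)r(\gamma)^2}{2\gamma}.\tag{2.6}$$
*If $\dim\mathcal H<+\infty$, the right-hand side can be replaced by $0$.*

*Proof.* With $x=w-\gamma a$, the left-hand side of (2.6) is
$$g_j(a)=\langle w-\gamma a_j-x_j,a-a_j\rangle-\gamma\|a-a_j\|^2+\rho\|a-a_j\|^p+\eta_j.$$
Let $F\subset J$ be finite and nonempty, and let $a=\sum_{j\in F}\theta_ja_j$ be a convex combination. Applying (2.4) with weights $\theta_j$ at $a_j$ and $-1$ at $a$, we get
$$\sum_{j,k}\theta_j\theta_k\|a_j-a_k\|^p\le2\sum_j\theta_j\|a-a_j\|^p.$$
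Moreover,
$$\sum_j\theta_j\langle x-x_j,a-a_j\rangle=\frac12\sum_{j,k}\theta_j\theta_k\langle x_j-x_k,a_j-a_k\rangle.$$
Hence (2.5) yields $\sum_j\theta_jg_j(a)\ge0$, so $g_j(a)\ge0$ for some $j$ with $\theta_j>0$. The Knaster–Kuratowski–Mazurkiewicz lemma, applied on the simplex of weights, now provides a point $a_F$ such that $g_j(a_F)\ge0$ for all $j\in F$.

Fix $j_0\in J$ and order the finite sets containing $j_0$ by inclusion. Since $p<2$, the set $\{g_{j_0}\ge0\}$ is bounded. Along a subnet, therefore, $a_F\rightharpoonup a$ and $\|a_F-a\|\to t$ for some $a\in\mathcal H$ and $t\ge0$. For every $j$ we then have $\|a_F-a_j\|^2\to\|a-a_j\|^2+t^2$. As $s\mapsto s^{p/2}$ is subadditive, passing to the limit gives
$$0\le g_j(a)-\gamma t^2+\rho t^p.$$
By (2.3) with $s=\gamma t$, we have $\rho t^p-\gamma t^2\le(1-\alpha)r(\gamma)^2/(2\gamma)$, which proves (2.6). In finite dimension, $t=0$. ∎

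In infinite dimension, the loss in (2.6) prevents a direct appeal to maximality. We remove it by applying the lemma at a sequence of finer scales.

**Theorem 2.4.** *Let $0<\alpha<1$, let $A$ be maximal $(\rho,\alpha)$-cohypomonotone, let $w\in\mathcal H$, and let $\gamma>0$. Then there exists $(x,a)\in\operatorname{gph}A$ such that*
$$\|x+\gamma a-w\|\le\frac4\alpha\,r(\gamma).\tag{2.7}$$
*If $\dim\mathcal H<+\infty$, then $\mathrm{Id}+\gamma A$ is surjective.*

*Proof.* The last assertion follows from maximality and Lemma 2.3, applied to $\operatorname{gph}A$ with $\eta_j\equiv0$.

For the first, set $\gamma_k=2^k\gamma$, $r_k=r(\gamma_k)\le2^{-k\alpha}r(\gamma)$, and $\delta_k=(1-\alpha)r_k^2/(2\gamma_k)$. We construct pairs $(y_k,b_k)$ such that
$$(\forall(y,b)\in\operatorname{gph}A)\quad\langle y_k-y,b_k-b\rangle+\rho\|b_k-b\|^p\ge-\delta_k.\tag{2.8}$$
Lemma 2.3 gives $(y_0,b_0)$ with $y_0+\gamma b_0=w$. Given $(y_k,b_k)$, consider the family consisting of $(y_k,b_k,\delta_k)$ and all triples $(y,b,0)$ with $(y,b)\in\operatorname{gph}A$. It satisfies (2.5). Apply the lemma to it with the parameter $\gamma_{k+1}$ and the point $y_k+\gamma_{k+1}b_k$. We obtain a pair $(y_{k+1},b_{k+1})$ that satisfies (2.8) at rank $k+1$ and
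$$y_{k+1}-y_k=-\gamma_{k+1}(b_{k+1}-b_k).\tag{2.9}$$

Put $s=\|y_{k+1}-y_k\|$. Inequality (2.6) for the added triple, multiplied by $\gamma_{k+1}$ and combined with (2.3), yields
$$s^2\le\gamma_{k+1}\rho\,(s/\gamma_{k+1})^p+\gamma_{k+1}(\delta_k+\delta_{k+1})\le\frac{1+\alpha}2s^2+(1-\alpha)(r_k^2+r_{k+1}^2).$$
Thus $s\le2r_k$, and $(y_k,b_k)$ converges strongly to some $(x,a)$. Since $\delta_k\to0$, (2.8) and maximality give $(x,a)\in\operatorname{gph}A$. Finally, by (2.9),
$$\|x+\gamma a-w\|\le\sum_{k\in\mathbb N}\Big(1-\frac\gamma{\gamma_{k+1}}\Big)\|y_{k+1}-y_k\|\le\frac{2r(\gamma)}{1-2^{-\alpha}}\le\frac4\alpha\,r(\gamma).\qquad∎$$

A related finite-dimensional surjectivity theorem, for premonotone operators, appears in [14].

## 3. Proximal iterations with Hölder cohypomonotone operators

Suppose that constants $(\rho_i,\alpha_i)$ are attached to each $A_i$. For $n\in\mathbb N$ and $i=\mathrm i(n)$, define
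$$(\beta_n,r_n)=\begin{cases}(1-\rho_i/\gamma_n,\ 0)&\text{if }\alpha_i=1,\\[2pt] \big(1,\ (\rho_i\gamma_n^{-\alpha_i})^{1/(1-\alpha_i)}\big)&\text{if }\alpha_i<1.\end{cases}\tag{3.1}$$

**Theorem 3.1.** *Consider Algorithm 1.1 under the following assumptions.*

(i) *There are a common zero $z$ of $(A_i)_{i\in I}$, a radius $\delta\in\,]0,+\infty]$, numbers $\rho_i\ge0$, and exponents $\alpha_i\in\,]0,1]$ taking finitely many values such that, with*
$$U=B(z;\delta)\times B(0;\delta)\quad\text{and}\quad S=B(z;\delta)\cap\bigcap_{i\in I}A_i^{-1}(0),$$
*each $A_i$ has one of the following properties:*

- (a) *$A_i$ is maximal $(\rho_i,\alpha_i)$-cohypomonotone on $U$.*
- (b) *$\langle x-y,a\rangle\ge-\rho_i\|a\|^{1+\alpha_i}$ for all $(x,a)\in U\cap\operatorname{gph}A_i$ and $y\in S$. Moreover, $0\in A_iy$ whenever $(y_k,b_k)\in U\cap\operatorname{gph}A_i$, $y_k\rightharpoonup y$, and $b_k\to0$.*

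(ii) *For every $i\in I$ there is an integer $M_i$ such that $i$ occurs among any $M_i$ consecutive values of $\mathrm i$.*

(iii) $\tau=\inf_{n\in\mathbb N}\beta_n\gamma_n>0$.

(iv) *There is $\varepsilon\in\,]0,1[$ such that $\varepsilon\le\lambda_n/\beta_n\le2-\varepsilon$ for every $n$.*

*Then there is a constant $\chi$, depending only on $\varepsilon$ and the exponents, with the following property. Let $0<\eta\le\delta\min\{1,\tau/2\}$, let $B=B(z;\eta)$, and let $\sigma_n\ge4r_n/\alpha_{\mathrm i(n)}$ and $\xi_n\ge0$ be tolerances such that*

(v) *$\nu=\max\big\{\|x_0-z\|,\ (\sum_n\sigma_n^2)^{1/2},\ \sum_n\xi_n\big\}$ is finite and $\chi\nu\le\eta$.*

*Call step $n$ admissible if*

(vi) *$x_{n+\frac12}\in B$, $\|v_n\|\le\sigma_n$, and $\|u_n+v_n\|\le\xi_n$.*

*Then the following hold.*

(A) *If the steps before step $n$ are admissible, then $\|x_n-z\|\le\chi\nu$.*

(B) *Every orbit made of admissible steps converges weakly to a point in $B\cap S$.*

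(C) *Suppose that the steps before step $n$ are admissible, that $A_{\mathrm i(n)}$ satisfies* (a)*, and that $\chi\nu\le\beta_n\eta$. Then an admissible step $n$ exists. If $\dim\mathcal H<+\infty$ or $\alpha_{\mathrm i(n)}=1$, it exists for any prescribed errors obeying* (vi)*. If $\alpha_{\mathrm i(n)}=1$, these errors determine it uniquely.*

*Proof.* We first check that (a) implies (b). Let $\bar A_i$ be a maximal operator that agrees with $A_i$ on $U$. The inequality in (b) is a special case of (2.1). If $(y_k,b_k)$ is as in (b), passing to the limit shows that $(y,0)$ satisfies (2.1) with every point of $\operatorname{gph}\bar A_i$. Hence $(y,0)\in U\cap\operatorname{gph}\bar A_i\subset\operatorname{gph}A_i$.

By Young's inequality there is $\kappa\ge1$ such that, for each of the finitely many exponents $\alpha_i<1$ and also for $\alpha=0$,
$$(\forall s,\sigma\ge0)\quad\sigma^{1-\alpha}s^{1+\alpha}\le\frac\varepsilon8s^2+\frac{\kappa^2}2\sigma^2.\tag{3.2}$$
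Set $\chi=18\kappa$ and
$$a_n=\frac{x_n+v_n-x_{n+\frac12}}{\gamma_n},\qquad g_n=\beta_n\gamma_na_n,\qquad\mu_n=\frac{\lambda_n}{\beta_n}.$$
Then (1.3)–(1.4) become
$$a_n\in A_{\mathrm i(n)}x_{n+\frac12},\qquad x_{n+1}=x_n-\mu_ng_n+\lambda_n(u_n+v_n).\tag{3.3}$$

Consider one step, with $i=\mathrm i(n)$ and errors obeying (vi), and let $y$ be any point such that
$$\langle x_{n+\frac12}-y,a_n\rangle\ge-\rho_i\|a_n\|^{1+\alpha_i}.\tag{3.4}$$
Substitute $x_{n+\frac12}=x_n+v_n-\gamma_na_n$ and multiply by $\beta_n\gamma_n$. This gives
$$\langle x_n+v_n-y,g_n\rangle\ge\|g_n\|^2-r_n^{1-\alpha_i}\|g_n\|^{1+\alpha_i},$$
where the last term is absent if $\alpha_i=1$. Since $r_n\le\sigma_n$ and $\|v_n\|\le\sigma_n$, (3.2) yields
$$\langle x_n-y,g_n\rangle\ge(1-\varepsilon/4)\|g_n\|^2-\kappa^2\sigma_n^2.\tag{3.5}$$
The left-hand side is at most $(\|x_n-y\|^2+\|g_n\|^2)/2$, and therefore
$$\|g_n\|\le2\|x_n-y\|+2\kappa\sigma_n.\tag{3.6}$$
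Next, (iv) gives $\mu_n(2-\varepsilon/2-\mu_n)\ge\varepsilon^2/2$ and $\lambda_n\le\mu_n\le2$. Expanding $\|x_n-\mu_ng_n-y\|^2$ and using (3.5), we obtain
$$\|x_{n+1}-y\|\le\Big(\|x_n-y\|^2-\frac{\varepsilon^2}2\|g_n\|^2+4\kappa^2\sigma_n^2\Big)^{1/2}+2\xi_n.\tag{3.7}$$

(A): We show by induction that
$$\|x_n-z\|\le\Big(\|x_0-z\|^2+4\kappa^2\sum_{k<n}\sigma_k^2\Big)^{1/2}+2\sum_{k<n}\xi_k\le5\kappa\nu.\tag{3.8}$$
This is clear for $n=0$. Suppose that it holds for $n$ and that step $n$ is admissible. Then $\|x_n+v_n-z\|\le6\kappa\nu\le\eta$, so $\|a_n\|\le2\eta/\tau\le\delta$. Consequently,
$$(x_{n+\frac12},a_n)\in U\cap\operatorname{gph}A_{\mathrm i(n)}.\tag{3.9}$$
By (b), (3.4) and hence (3.7) hold for every $y\in S$. Take $y=z$ and use the inequality $\sqrt{(s+t)^2+c}\le\sqrt{s^2+c}+t$ for $s,t,c\ge0$. This gives (3.8) for $n+1$.

(B): Let $y\in S$. The orbit is bounded, so squaring (3.7) yields a summable sequence $(\varepsilon_n)_{n\in\mathbb N}$ such that
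$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2-\frac{\varepsilon^2}2\|g_n\|^2+\varepsilon_n.$$
Thus $(\|x_n-y\|)_{n\in\mathbb N}$ converges and $g_n\to0$. By (iii) and (3.3), $a_n\to0$ and $x_{n+1}-x_n\to0$.

Suppose that $x_{n_k}\rightharpoonup x$, and fix $i\in I$. By (ii), there are integers $m_k\in[n_k,n_k+M_i[$ with $\mathrm i(m_k)=i$, and $x_{m_k}\rightharpoonup x$. Moreover,
$$\|x_{m_k+\frac12}-x_{m_k}\|\le\sigma_{m_k}+\|g_{m_k}\|+\rho_i\|a_{m_k}\|\to0.$$
Hence (3.9) and (b) give $0\in A_ix$. Since $x\in B$ by (A), every weak sequential cluster point lies in $B\cap S$. Opial's lemma now gives weak convergence.

(C): Let $i=\mathrm i(n)$. There exist $v_n\in B(0;\sigma_n)$ and $(x_{n+\frac12},a_n)\in\operatorname{gph}\bar A_i$ such that
$$x_{n+\frac12}+\gamma_na_n=x_n+v_n.\tag{3.10}$$
If $\alpha_i<1$, this is Theorem 2.4, which also allows $v_n$ to be prescribed in finite dimension. If $\alpha_i=1$, then $\bar A_i^{-1}+\rho_i\mathrm{Id}$ is maximal monotone and $\gamma_n>\rho_i$. Minty's theorem then gives exactly one solution of (3.10) for each $v_n$.

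Since $(z,0)\in\operatorname{gph}\bar A_i$, (3.4) holds with $y=z$. The derivation of (3.6) used only (3.4), (3.10), and the bound on $v_n$. Therefore, by (3.8),
$$\|x_{n+\frac12}-z\|\le\|x_n+v_n-z\|+\frac{\|g_n\|}{\beta_n}\le6\kappa\nu+\frac{12\kappa\nu}{\beta_n}\le\frac{\chi\nu}{\beta_n}\le\eta.$$
As in (A), $(x_{n+\frac12},a_n)\in U$, where $\bar A_i$ agrees with $A_i$. Any $u_n\in B(-v_n;\xi_n)$ thus completes an admissible step. Conversely, by (3.9), every admissible step solves (3.10) in $\operatorname{gph}\bar A_i$, which proves uniqueness for $\alpha_i=1$. ∎

*Remark 3.2.* We record some special cases.

- Let $\alpha_i\equiv1$. Then $r_n\equiv0$ and (iii)–(iv) reduce to (1.5). The hypotheses of [8, Theorem 3.1] imply (i)(a) at every point $z$ of the solution set considered there, with one radius $\delta$. Taking $\sigma_n=\|v_n\|$ and $\xi_n=\|u_n\|+\|v_n\|$, we recover that theorem, except for its explicit smallness constants.
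- Those constants do not involve $\beta_n$, but some such dependence is needed for $x_{n+\frac12}$ to lie in a given bounded ball. Indeed, for $A=-\rho^{-1}\mathrm{Id}$ and $v_0=0$, we have $x_{\frac12}=(1-1/\beta_0)x_0$. Note that (iii) implies $\inf_n\beta_n>0$ when $\sup_i\rho_i<+\infty$.
- Let $\alpha_i\equiv\alpha<1$ and $\rho_i\equiv\rho>0$. Then (v) requires the sum in (1.7) to be small. The choice $\gamma_n=\gamma_0(n+1)^k$ qualifies if $k>(1-\alpha)/(2\alpha)$ and $\gamma_0$ is large. Geometric growth from a large $\gamma_0$ qualifies for every $\alpha$.
- If $\delta=+\infty$, one can take $\eta=+\infty$. The result is then global: $x_0$ is arbitrary and the sums in (v) need only be finite.

*Remark 3.3.* In infinite dimension, Theorem 2.4 and (1.7) provide residuals $v_n$ that are square summable but possibly not summable. This is why (vi) bounds $u_n+v_n$ rather than $u_n$. The choice $u_n=-v_n$ gives $x_{n+1}=x_n-\lambda_n\gamma_na_n$, which is the extragradient correction of Solodov and Svaiter [26]; see also [15].

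## 4. Sharpness of the conditions

We first show that (1.7) is exact. No monotonicity or other regularity is imposed on the parameters.

**Theorem 4.1.** *Let $\mathcal H$ be infinite-dimensional, let $0<\alpha<1$, and let $\rho>0$. Suppose that $\inf_n\gamma_n>0$ and that $\varepsilon\le\lambda_n\le2-\varepsilon$ for some $\varepsilon\in\,]0,1[$. Consider Algorithm 1.1 with one operator and $u_n\equiv v_n\equiv0$. Then the following are equivalent.*

(i) *Condition* (1.7) *holds.*

(ii) *For every maximal $(\rho,\alpha)$-cohypomonotone operator with a zero, every orbit converges weakly.*

*If* (i) *fails and $0<\eta\le1$, there is a counterexample to* (ii) *in which $0$ is a zero and all the points $x_n$ and $x_{n+\frac12}$ lie in $B(0;\eta)$.*

*Proof.* Theorem 3.1 with $\delta=\eta=+\infty$ shows that (i) implies (ii).

Suppose that (i) fails. Put $p=1+\alpha$, $r_n=r(\gamma_n)$, and $t_n=r_n/\gamma_n=(\rho/\gamma_n)^{1/(1-\alpha)}$. Then $r_n=\rho t_n^\alpha$, $\bar r=\sup_nr_n<+\infty$, and $\sum_nr_n^2=+\infty$. Let $C=4^{1/(1-\alpha)}$ and choose $c>0$ so small that
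$$2c^2\bar r^2\le\eta/4,\qquad2c\bar r/\varepsilon\le\eta/2,\qquad4C^2c^{1-\alpha}\le1.\tag{4.1}$$

Let $e,e_0,e_1,\ldots$ be orthonormal. Starting from $x_0=0$, write $x_n=s_ne+h_n$ with $h_n\perp e$, and set
$$x_{n+\frac12}=(s_n+\theta_nc^2r_n^2)e+cr_ne_n,\qquad\theta_n\in\{-1,1\}.$$
Then (1.4) reads
$$s_{n+1}=s_n+\lambda_n\theta_nc^2r_n^2,\qquad h_{n+1}=(1-\lambda_n)h_n+\lambda_ncr_ne_n.$$
Take $\theta_n=1$ until $s_n\ge\eta/4$, then $\theta_n=-1$ until $s_n\le0$, and repeat. Each phase ends because $\sum_n\lambda_nr_n^2=+\infty$. Hence $(x_n)_{n\in\mathbb N}$ does not converge weakly.

By (4.1), the $e$-coordinates of $x_n$ and $x_{n+\frac12}$ lie in $[-\eta/4,\eta/2]$. Since $|1-\lambda_n|\le1-\varepsilon$, we also have
$$h_n\in\operatorname{span}\{e_m\}_{m<n},\qquad\|h_n\|\le2c\bar r/\varepsilon,\qquad|\langle h_n,e_m\rangle|\le2cr_m.$$
All the points therefore lie in $B(0;\eta)$.

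It remains to find an operator that generates this orbit. Put
$$a_n=\frac{x_n-x_{n+\frac12}}{\gamma_n}=-\theta_nc^2\rho t_n^p\,e+\frac{h_n}{\gamma_n}-ct_ne_n.$$
Fix $m<n$, and let $D=\|a_m-a_n\|$ and $T=\max\{t_m,t_n\}$. The $e_n$-coordinate shows that $D\ge ct_n$. If $\gamma_n\le4\gamma_m$, then $t_m\le Ct_n$. Otherwise, the $e_m$-coordinate gives $D\ge ct_m-2cr_m/\gamma_n\ge ct_m/2$. In both cases $cT\le CD$. Treating the $e$-coordinate separately, we deduce that
$$|\langle x_{m+\frac12}-x_{n+\frac12},a_m-a_n\rangle|\le2c^2\rho T^p+2c\rho T^\alpha D\le4C^2c^{1-\alpha}\rho D^p\le\rho D^p.$$
The same estimate applies to the pairs $(x_{n+\frac12},a_n)$ and $(0,0)$, with $T=t_n$ and $D=\|a_n\|\ge ct_n$. These pairs thus form the graph of a $(\rho,\alpha)$-cohypomonotone operator, and any maximal extension of it is the required counterexample. ∎

For nondecreasing parameters, the same threshold appears in the plane, and no rule for selecting $x_{n+\frac12}$ avoids it.

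**Example 4.2.** Let $0<\alpha<1$, $p=1+\alpha$, and $\phi(b)=|b|^p/p$. Define a continuous map $A$ on $]-2,+\infty[\,\times\mathbb R$ by
$$A(s,h)=(\phi(b),b),\quad\text{where}\quad h=-(2+s)\phi'(b).\tag{4.2}$$
For $\alpha=1/3$ this is (1.6), and (1.7) becomes $\sum_n1/\gamma_n<+\infty$. The zeros of $A$ are the points $(s,0)$. We have $\langle(0,h),A(s,h)\rangle=-(2+s)|b|^p$ and $|h|=(2+s)|b|^\alpha$, while $\|A(s,h)\|\sim|b|$ as $b\to0$. Hence the weak Minty condition and metric subregularity fail at every zero.

*The operator $A$ is maximal $(6,\alpha)$-cohypomonotone near the origin.* For graph points with parameters $(s,b)$ and $(s',b')$, the left-hand side of (2.1) equals
$$(2+s)\big[\phi(b)-\phi(b')-\phi'(b)(b-b')\big]+(2+s')\big[\phi(b')-\phi(b)-\phi'(b')(b'-b)\big].$$
Both brackets are nonpositive, and their sum is $-(\phi'(b)-\phi'(b'))(b-b')\ge-2|b-b'|^p$. Thus (2.1) holds with $\rho=6$ on the strip $|s|\le1$.

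Let $((s',h'),(d,b'))$ lie in the graph of a maximal extension of the restriction of $A$ to this strip. Testing against $b=b'$ and $s=\pm1$ gives
$$(1-|s'|)\,|d-\phi(b')|\le6|d-\phi(b')|^p.$$
Near the origin this forces $d=\phi(b')$. Testing next against $s=s'$, with $b\to b'$ from either side, gives $h'=-(2+s')\phi'(b')$. This proves the claim, so Theorem 3.1 applies.

*Suppose that $(\gamma_n)_{n\in\mathbb N}$ is nondecreasing and violates* (1.7)*. Then no exact orbit with $\lambda_n\equiv1$ and $h_0\ne0$ stays in the strip.* Indeed, such an orbit $(s_n,h_n)$ would satisfy
$$s_{n+1}=s_n-\gamma_n\phi(b_n),\qquad h_n=h_{n+1}+\gamma_nb_n,\qquad|b_n|^\alpha\le|h_{n+1}|\le3|b_n|^\alpha,$$
with $b_nh_{n+1}\le0$. Let $t_n=\gamma_n^{-1/(1-\alpha)}$. If $|b_n|\le t_n$, then $\gamma_n|b_n|\le|h_{n+1}|$, and hence $|h_{n+1}|\ge|h_n|$. Otherwise $|h_{n+1}|\ge t_n^\alpha$. By induction, $|h_{n+1}|\ge\min\{|h_0|,t_n^\alpha\}$, so $\inf_n|b_n|/t_n>0$. Since $\gamma_nt_n^p=\gamma_n^{-2\alpha/(1-\alpha)}$, we would get $s_n\to-\infty$, a contradiction.

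Finally, the residual in Theorem 2.4 has the correct order.

**Proposition 4.3.** *Let $\mathcal H$ be infinite-dimensional and let $0<\alpha<1$. There exist $\rho,d>0$, a maximal $(\rho,\alpha)$-cohypomonotone operator $A$ with $0\in A0$, and sequences $w_j\to0$ and $\gamma_j\to+\infty$ such that*
$$(\forall j\in\mathbb N)(\forall(x,a)\in\operatorname{gph}A)\quad\|x+\gamma_ja-w_j\|\ge d\,\gamma_j^{-\alpha/(1-\alpha)}.$$

*Proof.* By [4], there are a Lipschitz self-map $T_0$ of $B(0;1)$ and $d\in\,]0,1]$ such that $\|b-T_0b\|\ge d$ on $B(0;1)$. Put
$$Tb=\min\{1,\max\{3-\|b\|,0\}\}\,T_0(P_{B(0;1)}b).$$
Then $T$ is Lipschitz, $\|Tb\|\le1$, and $Tb=0$ for $\|b\|\ge3$. Moreover, $\|b-Tb\|\ge d$ on $\mathcal H$. This is clear if $\|b\|\ge2$, and it follows from nonexpansiveness of the projector otherwise. Being bounded and Lipschitz, $T$ is $\alpha$-Hölder with some constant $\ell$.

Fix a unit vector $e$, let $t_j=2^{-j}$, and set
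$$Ha=-\sum_{j\in\mathbb N}t_j^\alpha\,T(a/t_j-10e).$$
The summands are $\alpha$-Hölder with constant $\ell$ and are supported in the disjoint annuli $7t_j\le\|a\|\le13t_j$. Hence $H$ is $\alpha$-Hölder with constant $\rho=2\ell$, and $\|Ha\|\le(\|a\|/7)^\alpha$. By Lemma 2.2, $A=H^{-1}$ is maximal $(\rho,\alpha)$-cohypomonotone, and $0\in A0$.

Take $\gamma_j=t_j^{\alpha-1}$ and $w_j=10t_j^\alpha e$. Writing $a=t_j(b+10e)$, we have $Ha+\gamma_ja-w_j=Ha+t_j^\alpha b$. If $\|b\|\le3$, this vector equals $t_j^\alpha(b-Tb)$. If $\|b\|>3$, its norm is at least $t_j^\alpha(\|b\|-(10+\|b\|)/7)\ge t_j^\alpha$. Since $t_j^\alpha=\gamma_j^{-\alpha/(1-\alpha)}$, the proof is complete. ∎

## 5. Application to degenerate nonlinear programs

Consider the problem
$$\text{minimize }f_0(x)\quad\text{subject to}\quad F(x)\in K=\{0\}^\ell\times\mathbb R_-^{m-\ell},\tag{5.1}$$
where $f_0\colon\mathbb R^N\to\mathbb R$ and $F\colon\mathbb R^N\to\mathbb R^m$ are real analytic. Let $K^*$ be the polar cone of $K$. The Karush–Kuhn–Tucker (KKT) points of (5.1) are the zeros of
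$$L(x,y)=\big(\nabla f_0(x)+F'(x)^\top y,\ -F(x)+N_{K^*}(y)\big).$$
The augmented Lagrangian with parameter $c>0$ is
$$l_c(x,y)=f_0(x)+\frac{d_K(y+cF(x))^2-\|y\|^2}{2c}=\min_{b\,:\,F(x)+b\in K}\Big(f_0(x)-\langle y,b\rangle+\frac c2\|b\|^2\Big).\tag{5.2}$$
The minimizer $b$ satisfies $y-cb=P_{K^*}(y+cF(x))$. We study Rockafellar's proximal method of multipliers [23] in the form of [8, Algorithm 4.1].

**Algorithm 5.1.** *Given $\zeta_n=(x_n,y_n)$, let $x_{n+\frac12}$ be an approximate stationary point of*
$$\varphi_n=l_{\gamma_n}(\cdot,y_n)+\frac1{2\gamma_n}\|\cdot-x_n\|^2,$$
*with residual $w_n=\nabla\varphi_n(x_{n+\frac12})$. Set*
$$y_{n+\frac12}=P_{K^*}\big(y_n+\gamma_nF(x_{n+\frac12})\big),\quad\zeta_{n+\frac12}=(x_{n+\frac12},y_{n+\frac12}),\quad\zeta_{n+1}=\zeta_n+\lambda_n(\zeta_{n+\frac12}-\zeta_n).$$

We have $\nabla_xl_c(x,y)=\nabla f_0(x)+F'(x)^\top P_{K^*}(y+cF(x))$ and $P_{K^*}=(\mathrm{Id}+N_{K^*})^{-1}$. As observed in [8], this is therefore Algorithm 1.1 for $L$, with $u_n=0$ and $v_n=(\gamma_nw_n,0)$.

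Two facts about a semianalytic set $E$ will be used [5, 18].

- *Curve selection.* Every point of $\overline E$ is the value at $t=0$ of an arc that is analytic near $0$ and lies in $E$ for $t>0$.
- *Łojasiewicz's inequality.* Suppose that $E$ is bounded, that $\psi$ and $\theta$ are continuous subanalytic functions on $\overline E$, and that $\psi$ vanishes wherever $\theta$ does. Then $|\psi|\le\rho|\theta|^\alpha$ for some $\rho>0$ and $\alpha\in\,]0,1[$.

**Theorem 5.2.** *Let $z=(\bar x,\bar y)$ be a KKT point of the analytic problem* (5.1)*, and let $\Lambda=\{y\mid0\in L(\bar x,y)\}$. Assume the following.*

(i) *$\bar x$ is a strict local solution of* (5.1).

(ii) *For every $y\in\Lambda$ near $\bar y$, there is $c>0$ such that $\bar x$ is a local minimizer of $l_c(\cdot,y)$.*

(iii) *There is $\varepsilon\in\,]0,1[$ such that $\varepsilon\le\lambda_n\le2-\varepsilon$ for every $n$.*

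*Then there exist $\alpha\in\,]0,1[$, $\nu_0>0$, and a closed ball $B$ centered at $z$ with the following property. Suppose that, for some tolerances $\xi_n\ge0$,*

(iv) $\|\zeta_0-z\|+\sum_n\gamma_n^{-2\alpha/(1-\alpha)}+\sum_n\xi_n\le\nu_0$;

(v) *$\zeta_{n+\frac12}\in B$ and $\gamma_n\|w_n\|\le\xi_n$ for every $n$.*

*Then $(\zeta_n)_{n\in\mathbb N}$ converges to a point in $\{\bar x\}\times\Lambda$. Moreover, under* (iv)*, if* (v) *holds before step $n$, it can be met at step $n$ by a local minimizer of $\varphi_n$.*

*Proof.* The graph of $L$ is closed and semianalytic. Consider an analytic arc $t\mapsto((x,y),(a,b))$ in it, and put $q=F(x)+b$. Then $\langle y(t),q(t')\rangle\le0$, with equality for $t'=t$, so $\langle y,\dot q\rangle=0$. Consequently,
$$\frac d{dt}f_0(x)=\langle a,\dot x\rangle-\langle y,F'(x)\dot x\rangle=\langle a,\dot x\rangle+\langle y,\dot b\rangle.\tag{5.3}$$
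In particular, $f_0$ is constant along arcs of KKT points. By (i) and curve selection, all KKT points near $z$ have $x=\bar x$.

For $y\in\Lambda$ we have $l_c(\bar x,y)=f_0(\bar x)$. By (ii) and (5.2), for each $y\in\Lambda$ near $\bar y$ there is thus $c>0$ such that
$$f_0(x)-f_0(\bar x)\ge\langle y,b\rangle-\frac c2\|b\|^2\quad\text{if $x$ is near $\bar x$ and }F(x)+b\in K.\tag{5.4}$$
Choose $\delta>0$ so small that

- $S=B(z;\delta)\cap L^{-1}(0)$ is contained in $\{\bar x\}\times\Lambda$;
- (5.4) is available for each $(\bar x,y)\in S$;
- for $y=\bar y$, (5.4) holds on all of $B(\bar x;\delta)$, with a constant $\bar c$.

We now verify condition (i)(b) of Theorem 3.1. Its second part holds because $\operatorname{gph}L$ is closed. For the first, let $U=B(z;\delta)\times B(0;\delta)$ and consider the bounded semianalytic set
$$E=\{(\zeta,\zeta',\theta,e)\mid\theta>0,\ \|e\|=1,\ (\zeta,\theta e)\in U\cap\operatorname{gph}L,\ \zeta'\in S\}.$$
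Put $\psi=\max\{0,-\langle\zeta-\zeta',e\rangle\}$. Take a point of $\overline E$ at which $\theta=0$, and an analytic arc in $E$ issuing from it. Write $\zeta=(x,y)$, $\zeta'=(\bar x,y')$, and $\theta e=(a,b)$ along the arc. Since $\zeta(0)\in S$, we have $x(0)=\bar x$.

Let $k\ge1$ be the order of vanishing of $\theta$ at $0$. Then $(a,b)=O(t^k)$ and $\dot b=O(t^{k-1})$, so integrating (5.3) gives
$$f_0(x(t))-f_0(\bar x)=\langle y(0),b(t)\rangle+O(t^{k+1}).$$
Comparing with (5.4) for the multiplier $y'(0)$, we get $\langle y(0)-y'(0),b(t)\rangle\ge-O(t^{k+1})$. Dividing by $\theta(t)$ and letting $t\downarrow0$ shows that $\psi=0$ at the chosen point. Łojasiewicz's inequality now gives $\psi\le\rho\theta^\alpha$ on $E$. After multiplication by $\theta$, this is the required inequality.

Apply Theorem 3.1 with $\eta=\delta$ and $\sigma_n=\xi_n+4r_n/\alpha$. If $\nu_0$ is small enough, (iv) ensures that $\gamma_n\ge\max\{2,2\bar c\}$ and $5\chi\nu<\delta$. Steps satisfying (v) are admissible, so convergence follows from (B).

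For the last assertion, let $x$ minimize $\varphi_n$ over $B(\bar x;\delta)$, and let $b$ attain the minimum in (5.2) for $l_{\gamma_n}(x,y_n)$. Combine $\varphi_n(x)\le\varphi_n(\bar x)$ and $l_{\gamma_n}(\bar x,y_n)\le f_0(\bar x)$ with (5.4) for $\bar y$. Multiplying by $2\gamma_n$, we obtain
$$\|x-x_n\|^2+\frac12\|\gamma_nb\|^2\le\|x_n-\bar x\|^2+2\|y_n-\bar y\|\,\|\gamma_nb\|.$$
The last term is at most $4\|y_n-\bar y\|^2+\|\gamma_nb\|^2/4$. Hence $\zeta_{n+\frac12}=(x,y_n-\gamma_nb)$ satisfies $\|\zeta_{n+\frac12}-\zeta_n\|\le4\|\zeta_n-z\|$. By (A), $\|\zeta_{n+\frac12}-z\|\le5\chi\nu<\delta$. Thus $x$ is an interior minimizer, $w_n=0$, and (v) holds. ∎

*Remark 5.3.*

(i) Theorem 4.3 of [8] assumes linearly independent constraint gradients and the strong second order sufficient condition. Later analyses of multiplier methods use the ordinary second order sufficient condition [12], noncriticality of the multiplier [16], or variational sufficiency [24]. Unlike Theorem 5.2, these results allow bounded parameters and nonanalytic data. On the other hand, the second order sufficient condition at $z$ persists for nearby multipliers and implies assumptions (i) and (ii) above; see [12].

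(ii) The converse fails. Minimize $(h-s^2)^2+s^6$ subject to $s^7=0$. The origin is a strict solution, the constraint gradient vanishes there, $\Lambda=\mathbb R$, and assumption (ii) holds for every multiplier. At $x=(t,t^2+t^3)$, as $t\downarrow0$, we have $\langle(x,0),L(x,y)\rangle\sim-2t^5$ and $\|L(x,y)\|\sim2t^3$. Hence, at every KKT point, $L$ violates the weak Minty condition and is not metrically subregular, yet Theorem 5.2 applies.
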